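\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\un}{\underline}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\begin{document}

\title{The exact shape of a full mailbox near its critical point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Formentin and Swart proved that the steady state of an overloaded inbox,
rescaled around its critical priority, converges in law to a function $H$
determined by the convex hull of Brownian motion. We show that no limit needs
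to be taken: the steady state can be coupled to a Poisson sample from $H$ so
that the two sets differ in only finitely many points. The probability of a
discrepancy within distance $\de$ of the critical point is $O(\de)$, and for
the inbox this order is optimal. A coupling with the same upper bound exists
for Swart's one-sided canyon model, which confirms the universality conjecture
of Formentin and Swart for that model. If tasks arrive in i.i.d.\ batches of
size $K$ with $1<\E[K]<\infty$, then a coupling with finitely many
discrepancies exists if and only if $\sum_nn^{-1}\E[K^2;K>n]^2<\infty$, and
otherwise the two laws are mutually singular. For the canyon model and for
batches of finite variance, we also obtain a space-time scaling limit.
\end{abstract}

\noindent\emph{Keywords:} Self-organized criticality, priority queue, canyon
model, concave majorant, coupling.\\
\emph{MSC 2020:} 82C27, 60K25, 60G55, 60K35.

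\section{Introduction}

\subsection{Description of the models}\label{S:models}

Gabrielli and Caldarelli \cite{GC09} proposed to describe email correspondence
by a queue that receives more tasks than it can handle and always serves the
most urgent one. Formentin and Swart \cite{FS16} studied a continuous-time
version, the \emph{inbox process}, and found the scaling limit of its steady
state near the critical priority. Our aim is to describe this steady state at
the level of individual tasks, and to do so for the following class of models.

A task is a point of $[0,1]$, smaller points being more urgent. The state after
$k$ steps is a finite set $X_k\subset[0,1]$, and $M_k:=\min(X_k\cup\{1\})$.
\begin{enumerate}
\item Let $K$ be a random variable in $\N=\{0,1,\ldots\}$ with mean
$m\in(1,\infty)$ and generating function $\psi$. Let $A_k$ be independent sets,
each consisting of a number of independent uniform points that is distributed
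as $K$. The \emph{batch model} is given by
$X_k:=(X_{k-1}\setminus\{M_{k-1}\})\cup A_k$.
\item In the \emph{canyon model} of \cite{Swa17}, step $k$ adds one independent
uniform point $U_k$, and removes $M_{k-1}$ only if $M_{k-1}<U_k$. For this
model we put $A_k:=\{U_k\}$ and $m:=1$.
\end{enumerate}
In both cases $X_k\cap[0,q]$ is a Markov chain for each $q$.

Constant $K$ gives the model of \cite{GC09}. The inbox process with arrival
rate $m$ and execution rate one, observed just before the executions, is the
batch model with geometric $K$, i.e., $\psi(u)=1/(1+m(1-u))$; here the point
$x$ stands for the priority $-mx$. The case $K=2$ is the large population limit
of the modified Bak--Sneppen model of \cite{MS12}. Lemma~\ref{L:special} below
identifies the steady states in these last two cases.

\subsection{The critical point}

The critical point is $p:=1/m$ for a batch model and $p:=1-e^{-1}$ for the
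canyon model. To the left of $p$ there is a steady state, whose law can be
written down explicitly. Let
$\chi(u):=1-(1-u)e^u=\sum_{k\geq2}(k-1)u^k/k!$. For $0\leq q<p$ and
$0\leq w\leq1-q$, define $u=u(q,w)$ and $h=h(q,w)$ by
\begin{equation}\label{uh}
\begin{aligned}
u&=w+q\psi(u),\qquad& h&:=\frac{\psi'(u)}{1-q\psi'(u)}
 &&\qquad\text{(batch model)},\\
u&=q+w\chi(u),& h&:=\frac{e^u}{1-wue^u}&&\qquad\text{(canyon model)},
\end{aligned}
\end{equation}
where $u$ is the smallest nonnegative solution.

\begin{proposition}[Steady state]\label{P:steady}
There is a random locally finite subset $X_\infty$ of $[0,p)$ such that for each
$q<p$ and each initial state, the law of $X_k\cap[0,q]$ tends in total variation
to that of $X_\infty\cap[0,q]$. Let $f:[0,1]\to[0,1]$ be measurable and equal to
one on $[q_*,1]$ for some $q_*<p$, and let $w_q:=\int_q^1f(x)\,\di x$. Then
\begin{align}
\E\Big[\prod_{x\in X_\infty}f(x)\Big]
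&=\psi(w_0)\exp\int_0^p\big[h(q,w_q)-h(q,1-q)\big]\di q
&&\text{(batch model)},\label{Gbatch}\\
\E\Big[\prod_{x\in X_\infty}f(x)\Big]
&=\exp\int_0^p\big[f(q)h(q,w_q)-h(q,1-q)\big]\di q
&&\text{(canyon model)}.\label{Gcanyon}
\end{align}
\end{proposition}

Each step preserves inclusion of sets. Hence, as in \cite[Sect.~2.1]{FS16} and
\cite[Sect.~2.3]{Swa17}, the process started empty at time $j$ increases to a
limit as $j\downarrow-\infty$. We denote the restriction of this limit to
$[0,p)$ by $(\un X_k)_{k\in\Z}$. It is stationary, and each $\un X_k$ is
distributed as $X_\infty$.

\subsection{The exact shape near the critical point}

Let $B$ be a standard Brownian motion and let $H_s:=\sup_{t\geq0}(B_t-st)$.
Almost surely, $H$ is a decreasing bijection of $(0,\infty)$, and for each
$c>0$ the function $(cH_{cs})_{s>0}$ has the same law as $H$. Let $\Pi$ be an
independent Poisson set of intensity one on $(0,\infty)$, and put
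\begin{equation}
Z^b:=\{s>0:2bH_s\in\Pi\}\qquad(b>0).
\end{equation}
Given $B$, this is a Poisson set with intensity $-2bH'_s\,\di s$. The parameter
$b$ only fixes the unit of length, since $Z^b$ is distributed as $bZ^1$.

We compare $Z^b$ with the steady state seen from the critical point,
$Y:=\{p-x:x\in X_\infty\}$. Define
\begin{equation}
a:=\frac{\E[K(K-1)]}{2m^3}\quad\text{(batch model)},\qquad
a:=e^{-2}\quad\text{(canyon model)},
\end{equation}
and, if $a<\infty$,
\begin{equation}
H^\eps_s:=\eps\,\big|Y\cap[2a\eps s,\infty)\big|\qquad(\eps,s>0).
\end{equation}
For the inbox $a=1/m$, and the main theorem of \cite{FS16} says that in this
case $H^\eps$ converges in law to $H$ as $\eps\downarrow0$. Our main result is
that close enough to the critical point, $Y$ and $Z^a$ can be taken to be the
same set.

\begin{theorem}[Exact shape]\label{T:main}
Consider the canyon model, or a batch model that satisfies
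\begin{equation}\label{cond}
\sum_{n=1}^\infty\frac1n\,\E[K^2;K>n]^2<\infty.
\end{equation}
Then $Y$ and $Z^a$ can be coupled so that their symmetric difference
$Y\triangle Z^a$ is a.s.\ finite. Conversely, if a batch model violates
\eqref{cond}, then for all $b,\de>0$ the laws of $Y\cap(0,\de]$ and
$Z^b\cap(0,\de]$ are mutually singular.
\end{theorem}

\begin{theorem}[Rate]\label{T:rate}
Consider a batch model with $\E[K^{2+\alpha}]<\infty$ for some
$\alpha\in(0,1]$, or the canyon model with $\alpha:=1$. Then the coupling can be
chosen so that, for some $C<\infty$,
\begin{equation}\label{rate}
\P\big[Y\cap(0,\de]\neq Z^a\cap(0,\de]\big]\leq C\de^\alpha\qquad(\de>0).
\end{equation}
For the inbox, where $\alpha=1$ is allowed, this is optimal: there is a $c>0$
such that under every coupling the left-hand side is at least $c\de$ for all
$\de\in(0,1]$.
\end{theorem}

Both sets in \eqref{rate} are infinite, so this is a statement about all scales
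below $\de$ at once. We say that random functions indexed by $\eps$
\emph{converge in law, uniformly on $D$}, if along each sequence
$\eps_n\downarrow0$ they can be coupled with their limit so that the supremum
distance over $D$ tends to zero in probability. Theorem~\ref{T:main} implies the
theorem of \cite{FS16}, together with the next term in the expansion.

\begin{corollary}[Fluctuations around the limiting shape]\label{C:fluct}
Consider the canyon model or a batch model satisfying \eqref{cond}, coupled to
$(B,\Pi)$ as in Theorem~\ref{T:main}. Let $\hat H^\eps_s:=2a\eps H_{2a\eps s}$,
which is a copy of $H$. Then, for each $s_0>0$, the pair
$\big(\hat H^\eps_s,\eps^{-1/2}(H^\eps_s-\hat H^\eps_s)\big)$ converges in law,
uniformly on $[s_0,\infty)$, to $(H_s,W_{H_s})$, where $W$ is a standard
Brownian motion independent of $H$.
\end{corollary}

Convergence in law alone requires less than \eqref{cond}, and it extends to the
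evolution in time.

\begin{theorem}[Space-time limit]\label{T:time}
Consider the canyon model or a batch model with $\E[K^2]<\infty$. Let
$n_\eps:=(2am\eps^2)^{-1}$ and let $B$ be a two-sided standard Brownian motion.
Then, for all $s_0,T>0$, the function
$(s,t)\mapsto\eps\,|\un X_{\lfloor n_\eps t\rfloor}\cap[0,p-2a\eps s]|$ converges
in law, uniformly on $[s_0,\infty)\times[-T,T]$, to
\begin{equation}\label{Hst}
H_s(t):=\sup_{t'\leq t}\big(B_t-B_{t'}-s(t-t')\big).
\end{equation}
The function-valued process $t\mapsto H_\cdot(t)$ is a stationary Markov process
with the law of $H$ as its marginal.
\end{theorem}

For example, let $\P[K=k]$ be of order $k^{-3}(\log k)^{-\nu}$. Then
\eqref{cond} holds precisely when $\nu>3/2$. For $1<\nu\leq3/2$, the limiting
shape is still $H$, but the law of $Y$ is singular with respect to that of every
$Z^b$. Finite variance cannot be dropped: the proof of Theorem~\ref{T:main}
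shows that without it, $r\,|Y\cap(r,2r]|$ is not tight as $r\downarrow0$.

\subsection{Discussion and overview}

The theorem of \cite{FS16} concerns the inbox at one fixed time and gives weak
convergence without a rate. Its authors conjectured the same limit for the
canyon model, for the Stigler--Luckock order book, and possibly for the modified
Bak--Sneppen model. They also asked for a Markovian limit with rescaled time.
For the canyon model, both questions appear again in \cite[Sect.~2.5]{Swa17}.
Theorems~\ref{T:main} and \ref{T:rate} prove the conjecture, in total variation,
for the canyon model and for the modified Bak--Sneppen model when the population
size is sent to infinity first. Theorem~\ref{T:time} answers the question about
time, which we count in steps. We do not treat the order book, and we claim
optimality of \eqref{rate} only for the inbox.

Our method is to write both $Y$ and $Z^b$ as Poisson unions of clusters and to
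compare the intensities. For $Z^b$, the decomposition comes from Groeneboom's
description of the concave majorant \cite{Gro83}. For $Y$, it comes from
Proposition~\ref{P:steady}. Related structures are the ponds of invasion
percolation on trees \cite{AGHS08,Goo09} and the locking thresholds of
\cite{MZ04}. Joint queue lengths in Markovian queues with finitely many priority
classes have been computed in \cite{SSAH14,ZK23}, and \eqref{Gbatch} is a
continuum relative of the product formula in \cite{ZK23}. We know of no earlier
formula for the full steady state of the canyon model, and of no earlier
comparison of $Y$ with a Brownian object in total variation.

Condition \eqref{cond} arises as follows. At distance $r$ from the critical
point, a batch model behaves like $Z^b$, with $b$ computed from the batches of
size at most $1/r$. The error in this approximation is summable over dyadic
scales whenever the variance is finite. Truncated variances play the same role
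in the central limit theorem \cite{FKK66}. Replacing the truncated value by $a$
then leads to a square summability condition of Kakutani's type \cite{Kak48}.

The proof of Theorem~\ref{T:time} is more classical. It rests on the reflection
representation of priority queues (see \cite{FS16,ABKR18}) and, for the canyon
model, on the weight function of \cite[Lemma~4]{Swa17}, whose use for this
purpose was suggested in that paper. Coupled reflected Brownian motions like
\eqref{Hst} have been studied in \cite{BBP22,JPP25} in connection with another
service discipline.

Subsection~\ref{S:cluster} sets up the clusters. In
Subsection~\ref{S:coupling} we deduce Theorems~\ref{T:main} and \ref{T:rate} and
Corollary~\ref{C:fluct} from two lemmas, which are established in
Subsection~\ref{S:lemmas}. Subsection~\ref{S:time} treats Theorem~\ref{T:time}.
Proposition~\ref{P:steady} is proved last, in Subsection~\ref{S:steady}.
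Constants $c,C\in(0,\infty)$ may depend on the model and change from line to
line.

\section{Proofs}

\subsection{The cluster representation}\label{S:cluster}

We start with some properties of the functions in \eqref{uh}. Put
$\tau:=-\log(1-q)$. The right-hand side of the equation for $u$ is a contraction
of $[0,1]$ with constant $mq<1$ for a batch model, and a contraction of
$[0,\tau]$ with constant $\tau<1$ for the canyon model. At $w=1-q$, the fixed
point is $1$, respectively $\tau$. Iterating from zero, we see that $u$, and
hence $h$, is a power series in $w$ with nonnegative coefficients that converges
at $w=1-q$. By the implicit function theorem, $u$ is continuously
differentiable up to the boundary. For a batch model, $v:=\psi(u)$ satisfies
\begin{equation}\label{dbatch}
\partial_wv=h,\qquad\partial_qv=vh,\qquad v(0,w)=\psi(w),\qquad v(q,1-q)=1,
\end{equation}
and $h(q,1-q)=1/(p-q)$. For the canyon model, let $\kappa:=1-w(e^u-1)$. Then
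$u(0,w)=0$, $\kappa(0,w)=1$ and $\kappa(q,1-q)=1-q$, the function $1/\kappa$ is
also a power series in $w$ with nonnegative coefficients, and
\begin{equation}\label{dcanyon}
\partial_qu=he^{-u},\qquad\partial_wu=\chi(u)he^{-u},\qquad
\partial_q\kappa=-wh,\qquad\partial_w\kappa=1-h\kappa.
\end{equation}
For the last identity, substitute $e^u=h(1-wue^u)$ in
$\partial_w\kappa=1-e^u-w\chi(u)h$.

A \emph{cluster} of size $n$ at level $r$ is a set of $n$ independent uniform
points in $(0,r)$. Let $F_r(z)=\sum_nF_{r,n}z^n$ be power series with
nonnegative coefficients. The \emph{cluster process with intensity $F$} is
obtained by taking a Poisson set of pairs $(r,n)$ with intensity
$F_{r,n}\,\di r$ and forming the union of independent clusters with these levels
and sizes. Its generating functional is
\begin{equation}\label{pgfl}
\exp\int\big[F_r(z_r)-F_r(1)\big]\di r,
\end{equation}
where $z_r$ is the average of the test function over $(0,r)$. In the
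\emph{rooted} cluster process, each cluster also contains the point $r$. This
multiplies $F_r(z_r)$ by the value of the test function at $r$.

From now on, the variables $(r,z)$ and $(q,w)$ are linked by
\begin{equation}\label{vars}
q=p-r,\qquad\theta:=r(1-z),\qquad w=1-q-\theta=1-p+rz,\qquad y:=1-u(q,w).
\end{equation}
In these variables, the equations for $u$ read
\begin{align}
\theta&=y-q\big(1-\psi(1-y)\big)=mry+q\big(\psi(1-y)-1+my\big)
&&\text{(batch model)},\label{thbatch}\\
\theta&=y(1-we^u),\quad\text{with }we^u=(1+er-e\theta)e^{-y}
&&\text{(canyon model)}.\label{thcanyon}
\end{align}
The points in $(0,r)$ that belong to clusters at levels above $r$ are, given
their number, independent and uniform. They therefore form a single cluster at
level $r$, independent of the clusters at lower levels. We call it the
\emph{outer cluster}.

\begin{lemma}[Cluster representation]\label{L:cluster}
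The following hold in law, with $L_r$ and $L^b_r$ denoting the generating
function of the size of the outer cluster at level $r$.
\begin{enumerate}
\item For a batch model, $Y$ is the union of a cluster process with intensity
$F_r:=h$, $0<r<p$, and one independent cluster at level $p$, whose size has
generating function $\psi(1-p+pz)$. For $0\leq z<1$,
\begin{equation}\label{Lbatch}
L_r=mr\,\psi(1-\theta)\,\frac{1-\psi(1-y)}{1-\psi(1-\theta)}.
\end{equation}
\item For the canyon model, $Y$ is the union of a cluster process with intensity
$F_r:=wh/\kappa$ and an independent rooted one with intensity $1/\kappa$,
$0<r<p$. One has $L_r=(1-\tau)(1-q)/(y\kappa)$.
\item Let $R:=(r^2+4b\theta)^{1/2}$. Then $Z^b$ is a cluster process with
intensity $F^b_r:=1/R$, $r>0$, and $L^b_r=2r/(r+R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The representation follows by comparing \eqref{Gbatch} with \eqref{pgfl}.
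Keeping only the levels above $r$, and taking the test function equal to $z$ on
$(0,r)$ and one elsewhere, we get
\begin{equation}\label{Lint}
L_r=\psi(1-\theta)\exp\int_0^q\big[h(x,1-x-\theta)-h(x,1-x)\big]\di x.
\end{equation}
By \eqref{dbatch}, $h$ is the derivative of $\log(1-v)$ along the line
$x\mapsto(x,1-x-\theta)$. Since $\int_0^qh(x,1-x)\,\di x=-\log(mr)$, this gives
\eqref{Lbatch}.

(ii) By \eqref{dcanyon}, for almost every $q$,
\[
\frac{\di}{\di q}\log\kappa(q,w_q)=fh-\frac{w_qh+f}{\kappa}.
\]
The integral of the left-hand side over $[0,q_*]$ is $\log(1-q_*)$, whatever
$f$ is. We may therefore replace $fh$ by $(w_qh+f)/\kappa$ in \eqref{Gcanyon},
if we do the same in the subtracted term, which corresponds to $f=1$. This
proves the representation. Along the line $x\mapsto(x,1-x-\theta)$, the
derivative of $u$ is $(1-\chi(u))he^{-u}=(1-u)h$. Hence $(wh+1)/\kappa$ is the
derivative of $-\log((1-u)\kappa)$, which vanishes at $x=0$. The formula for
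$L_r$ follows as in (i).

(iii) By \cite[Thm~2.1]{Gro83}, $-H'_s=\sum t\,1_{\{r>s\}}$ for almost every
$s$, where the sum runs over a Poisson set of pairs $(r,t)\in(0,\infty)^2$ with
intensity $(2\pi t)^{-1/2}e^{-r^2t/2}\,\di r\,\di t$. The pair $(r,t)$
contributes to $Z^b$ a Poisson set of intensity $2bt$ on $(0,r)$. This is a
cluster whose size has generating function $e^{-2bt\theta}$, and integration
over $t$ gives $1/R$. Finally,
$\log L^b_r=\int_r^\infty[(x^2+4b\theta)^{-1/2}-x^{-1}]\,\di x
=\log(2r/(r+R))$.
\end{proof}

\subsection{The exact coupling}\label{S:coupling}

For a batch model with $\E[K^2]<\infty$ and $0<r<p$, let
\begin{equation}
b(r):=\frac{p-r}{2m^2}\,\E\big[K(K-1);K\leq1/r\big],\qquad
\gamma(r):=\E\big[K^3\wedge Kr^{-2}\big].
\end{equation}
For the canyon model, let $b(r):=a$ and $\gamma(r):=1$. In both cases
$b(r)\uparrow a$ as $r\downarrow0$, while $\gamma$ is nonincreasing and at least
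one. We write $\dtv$ for the total variation distance between the laws of two
random variables, normalized to lie in $[0,1]$. The main estimate is the
following.

\begin{lemma}[Distance on a window]\label{L:window}
Consider the canyon model or a batch model with $\E[K^2]<\infty$. There are
$C,\de_0>0$ such that for all $0\leq\de'<\de\leq\de_0$ and $b\in[a/2,a]$,
\begin{multline}\label{window}
\dtv\big(Y\cap(\de',\de],Z^b\cap(\de',\de]\big)\\
\leq C\Big[\de\gamma(\de)+\int_{\de'}^\de\gamma(r)\,\di r+|b(\de)-b|
+\Big(\int_{\de'}^\de(b(r)-b)^2\,\frac{\di r}r\Big)^{1/2}\Big].
\end{multline}
\end{lemma}

To tell $Y$ and $Z^b$ apart, we use the statistics
\begin{equation}
\xi_j(S):=(1-r_j)^{|S\cap(r_j,2r_j]|},\qquad r_j:=2^{-j},
\end{equation}
always with $j$ so large that $2r_j<p$. By the scaling property of $H$,
\begin{equation}\label{phi}
\E[\xi_j(Z^b)]=\phi(b):=\E\big[e^{-2b(H_1-H_2)}\big].
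\end{equation}
The function $\phi$ is positive and smooth on $(0,\infty)$, with $\phi'<0$.

\begin{lemma}[Mean density and decorrelation]\label{L:cov}
Let $S=Z^b$, or let $S=Y$ for a batch model with $\E[K^2]<\infty$. Then there is
a $C<\infty$ such that $\E\big[|S\cap[r,\infty)|\big]\leq C/r$ and
$|{\rm Cov}(\xi_i(S),\xi_j(S))|\leq C4^{-|i-j|}$ for all $r,i,j$.
\end{lemma}

Taking these two lemmas for granted, we turn to the main results.

\begin{proof}[Proof of Theorem~\ref{T:main}]
\emph{The coupling.} Let $d(\de):=\dtv(Y\cap(0,\de],Z^a\cap(0,\de])$. We apply
Lemma~\ref{L:window} with $\de'=0$ and $b=a$. For the canyon model this gives
$d(\de)\leq C\de$. For a batch model, \eqref{cond} implies $\E[K^2]<\infty$. Put
\[
\beta(r):=\E[K^2;K>1/r],\qquad\omega(r):=\E\big[K^2(1\wedge rK)\big].
\]
By monotonicity, \eqref{cond} is equivalent to
$\int_0^1\beta(r)^2\,\di r/r<\infty$ and also to $\sum_j\beta(r_j)^2<\infty$.
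Since $\int_0^\de(k^3\wedge kr^{-2})\,\di r\leq\de k^3\wedge2k^2$, we have
\begin{equation}\label{gamint}
\de\leq\de\gamma(\de)\leq\int_0^\de\gamma(r)\,\di r\leq2\omega(\de).
\end{equation}
Moreover, $a-b(r)\leq C(r+\beta(r))$ and $\beta\leq\omega$. Hence
\begin{equation}\label{dde}
d(\de)\leq C\omega(\de)+C\Big(\int_0^\de\beta(r)^2\,\frac{\di r}r\Big)^{1/2}
\qquad(\de\leq\de_0),
\end{equation}
which tends to zero with $\de$.

Goldstein's maximal coupling theorem \cite{Gol79} states that two random
sequences $(\zeta_j)_{j\geq0}$ and $(\zeta'_j)_{j\geq0}$ in a Polish space can be
coupled so that, simultaneously for all $n$, the probability that
$(\zeta_j)_{j\geq n}\neq(\zeta'_j)_{j\geq n}$ equals the total variation
distance between these two tails. We apply this to the finite sets obtained by
intersecting $Y$ and $Z^a$ with $(1/2,\infty)$ for $j=0$ and with
$(2^{-j-1},2^{-j}]$ for $j\geq1$. The resulting coupling satisfies
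\begin{equation}\label{maxcoup}
\P\big[Y\cap(0,\de]\neq Z^a\cap(0,\de]\big]\leq d(2\de)\qquad(0<\de\leq1/2).
\end{equation}
Thus the two sets a.s.\ agree on $(0,\de]$ for some random $\de>0$, and both
have finitely many points outside this interval. The pair $(B,\Pi)$ can be added
to the coupling by sampling it from its conditional law given $Z^a$.

\emph{Singularity for finite variance.} Suppose that $\E[K^2]<\infty$ but
\eqref{cond} fails, and fix $b,\de>0$. For $r\leq r'\leq2r<p$,
\[
|b(r')-b(r)|\leq C\big(r+\E[K^2;1/(2r)<K\leq1/r]\big)\leq Cr\gamma(r).
\]
Lemma~\ref{L:window}, applied on $(r_j,2r_j]$ with parameter $b(r_j)$, therefore
gives
\[
\Delta_j:=\E[\xi_j(Y)]-\phi(b)=\phi(b(r_j))-\phi(b)+O\big(r_j\gamma(r_j)\big).
\]
The error terms are summable, since $\gamma$ is nonincreasing and integrable by
\eqref{gamint}. If $b\neq a$, then $\Delta_j$ has a nonzero limit. If $b=a$, we
use $\phi'(a)<0$ and $a-b(r)\geq\beta(r)/(4m^3)$. In either case
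$\sum_j\Delta_j^2=\infty$. Choose $j_0$ with $2r_{j_0}<\de\wedge p$, and consider
the following function of $S\cap(0,\de]$:
\[
\sum_{j=j_0}^n\Delta_j\big(\xi_j(S)-\phi(b)\big)\Big/\sum_{j=j_0}^n\Delta_j^2.
\]
Its mean is one for $S=Y$ and zero for $S=Z^b$. By Lemma~\ref{L:cov}, its
variance is in both cases at most $C/\sum_{j=j_0}^n\Delta_j^2$, which tends to
zero. Hence the two laws are at distance one, i.e., they are mutually singular.

\emph{Singularity for infinite variance.} For any batch model,
Lemma~\ref{L:cluster} gives
\begin{equation}\label{Exi}
\E[\xi_j(Y)]=L_{2r_j}(1-r_j/2)\,
\exp\int_{r_j}^{2r_j}\big[F_r(z_r)-1/r\big]\di r,
\end{equation}
where $z_r=1-r_j(r-r_j)/r$. The second factor is at most one. In the first
factor $\theta=r_j^2$, so by \eqref{Lbatch} it is at most $Cy/r_j$. The function
$\psi(1-y)-1+my$ is strictly increasing in $y\in[0,1]$ and vanishes at zero. If
$\E[K^2]=\infty$, then its ratio to $y^2$ tends to infinity as $y\downarrow0$, so
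\eqref{thbatch} forces $y=o(r_j)$. Therefore $\xi_j(Y)\to0$ in probability, that
is, $r_j|Y\cap(r_j,2r_j]|\to\infty$ in probability. On the other hand,
$r_j|Z^b\cap(r_j,2r_j]|$ has bounded mean by Lemma~\ref{L:cov}. Again the two
laws are at distance one on every $(0,\de]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:rate}]
If $\E[K^{2+\alpha}]<\infty$, then $\beta(r)\leq\omega(r)\leq Cr^\alpha$, so
\eqref{rate} follows from \eqref{dde} and \eqref{maxcoup}. For the canyon model
we use $d(\de)\leq C\de$ instead of \eqref{dde}.

For the inbox, take $b=a=1/m$ and $z\in[0,1)$. Equation \eqref{thbatch} becomes
$\theta=my(r+y)/(1+my)$, from which
\[
(r+2y)^2=R^2+4\theta y,\qquad F_r=\frac1{r+2y+my^2},\qquad
L_r=\frac r{r+y}=\frac{2r}{r+\sqrt{R^2+4\theta y}}.
\]
In particular $r+2y\geq R$, so $F_r(z)\leq F^a_r(z)$. At $r=2r_j$ and
$\theta=r_j^2$ we have $R=2r_j\sqrt{1+a}$ and $y\geq r_j(\sqrt{1+a}-1)$, and
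hence $L_r\leq(1-cr_j)L^a_r$. Comparing \eqref{Exi} with the same formula for
$Z^a$, we find that $\E[\xi_j(Y)]\leq(1-cr_j)\phi(a)$. Since $0\leq\xi_j\leq1$,
it follows that $d(2r_j)\geq c\phi(a)r_j$ for all large $j$. The function $d$ is
nondecreasing and bounds the left-hand side of \eqref{rate} from below under any
coupling, so the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:fluct}]
Let $W^\eps_x:=\eps^{1/2}(|\Pi\cap(0,x/\eps]|-x/\eps)$. The number of points of
$Z^a$ in $[2a\eps s,\infty)$ is $|\Pi\cap(0,\hat H^\eps_s/\eps]|$, so
\[
\sup_{s>0}\big|\eps^{-1/2}(H^\eps_s-\hat H^\eps_s)-W^\eps_{\hat H^\eps_s}\big|
\leq\eps^{1/2}|Y\triangle Z^a|\longrightarrow0\quad\text{a.s.}
\]
Here $\hat H^\eps$ is distributed as $H$, is bounded on $[s_0,\infty)$, and is
independent of $W^\eps$. By Donsker's theorem, $W^\eps$ converges in law to $W$,
uniformly on compact sets, which completes the proof.
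\end{proof}

\subsection{Proof of the lemmas}\label{S:lemmas}

Let $\mathcal A$ be the commutative Banach algebra of real power series in $z$
with finite norm $\|\sum_nc_nz^n\|:=\sum_n|c_n|$. Lemma~\ref{L:window} rests on
the following estimate.

\begin{lemma}[Comparison of coefficients]\label{L:coef}
For the canyon model and for batch models with $\E[K^2]<\infty$, as
$r\downarrow0$,
\begin{equation}\label{coef}
\big\|F_r-F^{b(r)}_r\big\|=O(\gamma(r)),\qquad
\big\|L_r-L^{b(r)}_r\big\|=O(r\gamma(r)).
\end{equation}
\end{lemma}

\begin{proof}
Throughout, $b=b(r)$ and $r$ is small. Let $\mathcal C$ be the set of
$G\in\mathcal A$ with $G(1)\geq0$ whose nonconstant coefficients are all
nonpositive. For $G\in\mathcal C$ we have $\|G\|\leq2G(0)$. If moreover
$G(1)>0$, then expansion in a geometric series shows that $G$ is invertible,
with $\|1/G\|=1/G(1)$.

The elements $\theta$, $y$ and $R$ belong to $\mathcal C$. Setting $z=0$, so
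that $\theta=r$, in \eqref{thbatch} or \eqref{thcanyon} shows that $y(0)\to0$.
Hence $\|y\|\to0$. Define
\[
P:=r+2bmy\quad\text{(batch model)},\qquad
P:=2y/e-r\quad\text{(canyon model)}.
\]
We have $y(1)=0$ in the first case and $y(1)=1-\tau=\log(1+er)$ in the second.
So in both cases $P\in\mathcal C$ and $P(1)\geq r/2$. It follows that
\begin{equation}\label{bounded}
r/P,\quad\theta/P,\quad y/P\quad\text{and}\quad P/(r+P)=1-r/(r+P)
\quad\text{are bounded in norm}.
\end{equation}
Here we used that $\|\theta\|=2r$ and that $y$ is a linear combination of $P$
and $r$ with bounded coefficients.

Call an $r$-dependent element $\rho\in\mathcal A$ \emph{negligible} if
$\|\rho\|\to0$ and $\|\rho/P\|=O(\gamma(r))$. The elements $r$, $\theta$, $y$ and
$P$ are negligible, and negligibility is preserved by sums and by multiplication
with bounded elements. Write $G\approx G'$ if $G=G'(1+\rho)$ with $\rho$
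negligible. By the binomial series, $(1+\rho)^{-1}\approx1$ and
$(1+\rho)^{1/2}\approx1$. Thus $\approx$ is an equivalence relation that respects
products and inverses. We will prove that
\begin{equation}\label{three}
R^2\approx P^2,\qquad F_r\approx\frac1P,\qquad L_r\approx\frac{2r}{r+P}.
\end{equation}
This suffices. Indeed, $R$ and $P$ are positive on $[0,1]$, so the first relation
gives $R\approx P$, and then $r+R\approx r+P$ by \eqref{bounded}. Consequently,
there are negligible $\rho,\rho'$ such that
\[
F_r-F^b_r=\frac\rho P,\qquad
L_r-L^b_r=2r\cdot\frac P{r+P}\cdot\frac{\rho'}P,
\]
and \eqref{coef} follows.

\emph{Proof of \eqref{three} for a batch model.} For $s\in[0,1]$, the element
$x:=1-sy=1-s+su$ has norm one. Put $e_0:=0$ and
\[
e_k:=k(1-x^{k-1})-k(k-1)sy\,1_{\{k\leq1/r\}}\qquad(k\geq1).
\]
Using the identity $1-x^j=sy\sum_{i<j}x^i$, we make three observations. For every
$k$, $e_k$ is $y$ times an element of norm at most $2k^2$. For $k\leq1/r$,
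$e_k=ksy\sum_{i<k-1}(x^i-1)$ is $y^2$ times an element of norm at most $k^3$. For
$k>1/r$, we have $\|e_k\|\leq2k$. By \eqref{bounded}, it follows that
\[
\|e_k/P\|\leq Ck^2,\qquad\|e_k/P^2\|\leq C(k^3\wedge kr^{-2}),
\]
and that $\|e_k/P\|\leq Ck^3\|y\|$ as soon as $r\leq1/k$. By dominated
convergence, $\rho_s:=(q/m)\E[e_K]/P$ is negligible, uniformly in $s$. The
definition of $b$ now gives
\begin{equation}\label{key}
\frac{1-q\psi'(1-sy)}m=r+\frac qm\,\E\big[K(1-x^{K-1})\big]=r+2bmsy+P\rho_s.
\end{equation}
The same identity for $1-x^j$ shows that $m-\psi'(1-sy)$ is $y$ times an element
of norm at most $\E[K^2]$. Hence $\psi'(u)\approx m$ and, after integration over
$s$, $1-\psi(1-y)\approx my$. Since $\|1-s\theta\|=1$, we likewise get
$1-\psi(1-\theta)\approx m\theta$ and $\psi(1-\theta)\approx1$.

At $s=1$, formula \eqref{key} says that $1-q\psi'(u)\approx mP$. Thus
$F_r=h\approx1/P$. Integrating \eqref{key} over $s$ and using \eqref{thbatch}, we
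obtain
\[
\theta=myQ,\quad\text{where}\quad Q:=r+bmy+P\bar\rho,\qquad
\bar\rho:=\int_0^1\rho_s\,\di s.
\]
Therefore $R^2=r^2+4bmyQ=P^2\big(1+4bm\bar\rho\,y/P\big)\approx P^2$. Finally,
$r+bmy=(r+P)/2$, so $Q\approx(r+P)/2$. Cancelling the factor $y$, which is
positive for $0\leq z<1$, in \eqref{Lbatch} gives
$L_r\approx r/Q\approx2r/(r+P)$.

\emph{Proof of \eqref{three} for the canyon model.} Write $O(P^j)$ for $P^j$
times an element of bounded norm. By \eqref{bounded}, $r$, $\theta$ and $y$ are
$O(P)$. Then \eqref{thcanyon} shows first that $1-we^u=O(P)$, next that
$\theta=O(P^2)$, and finally that
\[
we^u=1+er-y+O(P^2),\qquad\theta=y^2-ery+O(P^3).
\]
It follows that
\[
R^2=r^2+4e^{-2}\theta=P^2+O(P^3),\qquad
1-wue^u=2y-er+O(P^2)=eP+O(P^2).
\]
Elements that are $O(P)$ are negligible and $e^u\approx e$, so $R^2\approx P^2$
and $h\approx1/P$. Each of $w$, $1-q$ and $\kappa=w+1-we^u$ equals
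$e^{-1}+O(P)$. Moreover, $1-\tau=\log(1+er)\approx er$ and $y=e(r+P)/2$.
Inserting all this in Lemma~\ref{L:cluster}~(ii) gives \eqref{three}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:window}]
We may assume $\de'>0$, since the total variation distances on an increasing
sequence of $\sigma$-fields converge to the distance on the $\sigma$-field they
generate. Take $\de_0$ so small that $b(\de_0)\geq a/2$ and the bounds of
Lemma~\ref{L:coef} apply. In the canyon model, rooted clusters occur at rate
$1/(1-q)\leq e$, so the probability that there is one with level in $(\de',\de]$
is at most $e\de$. Apart from these, both $Y\cap(\de',\de]$ and
$Z^b\cap(\de',\de]$ arise by the same random procedure from two independent
ingredients: the size of the outer cluster at level $\de$, and the Poisson set of
pairs $(r,n)$ with $r\in(\de',\de]$. It suffices to compare the ingredients.

For the first one, differentiation gives
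$\partial_bL^b_r=-(2b)^{-1}L^b_r(1-r/R)$, which has norm at most $1/b$. Together
with Lemma~\ref{L:coef}, this yields
$\|L_\de-L^b_\de\|\leq C(\de\gamma(\de)+|b(\de)-b|)$.

For the second one, recall that the distance between two Poisson sets with
integrable intensities $\mu$ and $\mu'$ is at most $\int|\mu-\mu'|$, by the
obvious coupling. It is also at most $(\int(\sqrt\mu-\sqrt{\mu'})^2)^{1/2}$,
because their Hellinger affinity is
$A=\exp(-\frac12\int(\sqrt\mu-\sqrt{\mu'})^2)$ and $\dtv\leq\sqrt{1-A^2}$. By the
first bound and Lemma~\ref{L:coef}, replacing $F_r$ by $F^{b(r)}_r$ costs at most
$C\int_{\de'}^\de\gamma(r)\,\di r$. We use the second bound to pass from
$F^{b(r)}_r$ to $F^b_r$. The function $rF^b_r=(1+4b(1-z)/r)^{-1/2}$ is the
generating function of a Poisson variable whose mean is gamma distributed with
shape $1/2$ and scale $4b/r$. A Markov kernel does not increase Hellinger
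distance, so computing this distance for two gamma laws gives, for
$b,b'\in[a/2,a]$,
\[
\sum_n\Big(\sqrt{F^b_{r,n}}-\sqrt{F^{b'}_{r,n}}\Big)^2
\leq\frac2r\bigg[1-\Big(\frac{2\sqrt{bb'}}{b+b'}\Big)^{1/2}\bigg]
\leq\frac{C(b-b')^2}r.
\]
Taking $b'=b(r)$ and integrating produces the last term of \eqref{window}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:cov}]
The outer cluster at level $r$ has constant mean density on $(0,r)$. For $Z^b$,
this density is $(L^b_r)'(1)/r=b/r^2$. For a batch model,
$\partial_wh=\psi''(u)/(1-q\psi'(u))^3$ equals $2a/(p-q)^3$ at $w=1-q$, so by
\eqref{Lint} the density is $m+a(r^{-2}-p^{-2})\leq C/r^2$. Since a point at $r$
can only come from a level above $r$, the mean density of $S$ at $r$ has the same
value. This proves the first claim.

Let $i<j$. The variable $\xi_i(S)$ depends only on the clusters at levels above
$r_i$. Deleting these clusters turns $\xi_j(S)$ into a variable $\xi'_j$ that is
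independent of $\xi_i(S)$. The difference $|\xi'_j-\xi_j(S)|$ is at most $r_j$
times the number of deleted points in $(r_j,2r_j]$, so its mean is at most
$Cr_j^2/r_i^2$. As $0\leq\xi_i\leq1$, the covariance obeys the same bound.
\end{proof}

\subsection{The space-time limit}\label{S:time}

\begin{proof}[Proof of Theorem~\ref{T:time}]
Let $g(x):=1$ for a batch model and $g(x):=(1-p)/(1-x)$ for the canyon model, so
that $e^{-1}\leq g\leq1$ on $[0,p]$. For $q<p$, put
\[
N^q_k:=\big|\un X_k\cap[0,q]\big|,\qquad
\Lambda^q_k:=\sum_{x\in\un X_k\cap[0,q]}g(x),\qquad
\Gamma^q_k:=\sum_{x\in A_k\cap(q,p]}g(x).
\]
Let $I_k:=1$ for a batch model. For the canyon model, let
$I_k:=g(M_{k-1})1_{\{U_k>M_{k-1}\}}$, where now $M_k:=\min\un X_k$. By
\cite[Prop.~8]{Swa17}, $\zeta:=-\log(1-M_{k-1})$ is uniform on $[0,1]$. With
$D_k:=\sum_{x\in A_k\cap[0,p]}g(x)-I_k$, we have in both models
\begin{equation}\label{incr}
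\Lambda^q_k-\Lambda^q_{k-1}=D_k-\Gamma^q_k+I_k1_{\{\Lambda^q_{k-1}=0\}}.
\end{equation}

The sequence $(D_k)$ is stationary and ergodic, being a factor of the i.i.d.\
input. It consists of martingale differences with variance $2am$. For a batch
model this is immediate, as the variance is $p^2\E[K(K-1)]$. For the canyon
model, both terms of $D_k$ have conditional mean $e^{-1}$ given the past, and
\[
e^2\E[D_k^2]=\E\big[e-1+e^\zeta-2(1-\zeta)e^\zeta\big]=2.
\]
Define $(S^q_k)_{k\in\Z}$ by $S^q_0:=0$ and $S^q_k-S^q_{k-1}:=D_k-\Gamma^q_k$.
Write $q(s):=p-2a\eps s$ and $k(t):=\lfloor n_\eps t\rfloor$. Donsker's theorem
holds for stationary ergodic martingale differences of finite variance
\cite[Thm~23.1]{Bil68}. The variables $\Gamma^{q(s)}_k$ are i.i.d.\ in $k$, with
mean $2am\eps s(1+o(1))$ and variance $O(\eps)$. They are nonnegative and
nondecreasing in $s$, so the law of large numbers for their sums, which follows
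from Chebyshev's inequality, is locally uniform in $(s,t)$. We conclude that
\begin{equation}\label{Sconv}
\eps S^{q(s)}_{k(t)}\text{ converges in law to }B_t-st,
\text{ uniformly on compact sets.}
\end{equation}

By \eqref{incr}, $\Lambda^q_k\geq S^q_k-S^q_j$ for all $j\leq k$. If $j$ is the
last zero of $\Lambda^q$ up to time $k$, then also
$\Lambda^q_k\leq S^q_k-S^q_j+1$. Let $T'>T$. On the event that
$\Lambda^{q(s_0)}$ has a zero between $k(-T')$ and $k(-T)$, we therefore have
\begin{equation}\label{refl}
0\leq\Lambda^{q(s)}_{k(t)}
-\max_{k(-T')\leq j\leq k(t)}\big(S^{q(s)}_{k(t)}-S^{q(s)}_j\big)\leq1
\qquad(s\geq s_0,\ |t|\leq T).
\end{equation}
Off this event, $\Lambda^q_{k(-T')}+S^q_{k(-T)}-S^q_{k(-T')}>0$ for $q=q(s_0)$.
The variables $\eps\Lambda^{q(s_0)}_k\leq\eps N^{q(s_0)}_k$ have laws that do not
depend on $k$ and are tight as $\eps\downarrow0$, by Lemma~\ref{L:cov} for a batch
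model and by Corollary~\ref{C:fluct} for the canyon model. Because of the
negative drift in \eqref{Sconv}, the probability of \eqref{refl} thus tends to one
as first $\eps\downarrow0$ and then $T'\to\infty$. Likewise, with probability
tending to one as $T'\to\infty$, the suprema in \eqref{Hst} for $s\geq s_0$ and
$|t|\leq T$ can all be restricted to $t'\geq-T'$.

It follows that $\eps\Lambda^{q(s)}_{k(t)}$ converges in law to $H_s(t)$,
uniformly on $[s_0,s_1]\times[-T,T]$ for each $s_1$. Both functions are
nonnegative and nonincreasing in $s$, and $\sup_{|t|\leq T}H_{s_1}(t)\to0$ as
$s_1\to\infty$ by Dini's theorem. So the convergence is uniform on
$[s_0,\infty)\times[-T,T]$. To remove the weights, note that
\[
0\leq N^{q(s)}_k-\Lambda^{q(s)}_k\leq e\Lambda^{q(s_1)}_k
+\Big(\frac1{g(q(s_1))}-1\Big)\Lambda^{q(s_0)}_k\qquad(s\geq s_0),
\]
multiply by $\eps$, and let first $\eps\downarrow0$ and then $s_1\to\infty$.

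Stationarity of the limit and the law of $H_\cdot(0)$ are clear from
\eqref{Hst}. For $t\geq t_0$,
\[
H_s(t)=\big(H_s(t_0)+B_t-B_{t_0}-s(t-t_0)\big)\vee
\sup_{t_0\leq t'\leq t}\big(B_t-B_{t'}-s(t-t')\big),
\]
which gives the Markov property.
\end{proof}

\subsection{The invariant law}\label{S:steady}

It remains to prove Proposition~\ref{P:steady}. From the earlier subsections, we
use only the facts that precede Lemma~\ref{L:cluster}.

\begin{proof}[Proof of Proposition~\ref{P:steady}]
For the canyon model, the convergence statement is \cite[Thm~3]{Swa17}. For a
batch model, $|X_k\cap[0,q]|$ has drift $mq-1<0$ as long as it is positive, and it
stays at zero with probability $\psi(1-q)>0$. So the empty set is an aperiodic,
positive recurrent state that is reached from everywhere, and the renewal theorem
gives convergence in total variation to a unique invariant law. These laws are
consistent in $q$ and define $X_\infty$.

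Fix $q_*<p$. By \eqref{pgfl}, the right-hand side of \eqref{Gbatch} or
\eqref{Gcanyon} is the generating functional of a finite random set
$X\subset[0,q_*]$. It is obtained, after the reflection $x\mapsto p-x$, from a
cluster process with intensity $h$ and one extra batch in the first case, and from
a rooted cluster process with intensity $h$ in the second. By uniqueness, it
suffices to check that one step of the chain on $[0,q_*]$ preserves this
functional, and we may take $f$ continuous and strictly positive. Let
$M:=\min(X\cup\{1\})$ and
\[
G(q):=\E\Big[\prod_{x\in X}f(x);\ M>q\Big]\qquad(0\leq q\leq q_*).
\]
This is the functional evaluated at $f1_{(q,1]}$, for which $w_x$ is replaced by
$w_{x\vee q}$. Note that $G(q_*)=\P[X=\emptyset]$. We must show that the
functional after one step equals $G(0)$. Below, $h$, $v$ and $\kappa$ are
evaluated at $(q,w_q)$.

For a batch model, \eqref{dbatch} gives $\psi(w)\exp\int_0^qh(x,w)\,\di x=v(q,w)$.
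Hence $G=vJ$, where
\[
J(q):=\exp\Big(\int_q^{q_*}h(x,w_x)\,\di x-\int_0^{q_*}h(x,1-x)\,\di x\Big).
\]
Since $J'=-hJ$ and $\frac{\di}{\di q}v=(v-f)h$, we obtain $G'=fJ'$. Also
$G(q_*)=J(q_*)$. After removal of the minimum, the functional therefore equals
\[
G(q_*)-\int_0^{q_*}\frac{G'(q)}{f(q)}\,\di q=J(0).
\]
Adding a batch multiplies this by $\psi(w_0)$, which gives back $G(0)$.

For the canyon model, \eqref{Gcanyon} directly gives $G'=-fhG$. Given $X$, one step
multiplies $\prod_{x\in X}f(x)$ on average by $w_0-w_M+w_M/f(M)$ if
$X\neq\emptyset$, and by $w_0$ otherwise. The functional after one step is thus
\begin{equation}\label{onestep}
w_0G(q_*)+\int_0^{q_*}hG\,\big[f(q)(w_0-w_q)+w_q\big]\di q.
\end{equation}
By \eqref{dcanyon}, the derivative of $w_0-w_q+\kappa$ with respect to $q$ is
$fh\kappa-w_qh$. So the integrand in \eqref{onestep} is the derivative of
$-G\cdot(w_0-w_q+\kappa)$. The factor $w_0-w_q+\kappa$ equals $1$ at $q=0$ and
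$w_0$ at $q=q_*$, and hence \eqref{onestep} equals $G(0)$.
\end{proof}

We finish with the two identifications announced in Subsection~\ref{S:models}. In
the modified Bak--Sneppen model there are $N$ fitnesses in $[0,1]$. In each step,
the smallest one and one other, chosen uniformly, are replaced by independent
uniform values.

\begin{lemma}[Two special cases]\label{L:special}
\leavevmode
\begin{enumerate}
\item The steady state $Y^1(\infty)$ of the inbox process in \cite{FS16} is
distributed as $-mX_\infty$ for the batch model with geometric $K$ of mean $m>1$.
\item For $q<1/2$, the equilibrium law of the set of fitnesses in $[0,q]$ in the
modified Bak--Sneppen model converges in total variation, as $N\to\infty$, to the
law of $X_\infty\cap[0,q]$ for the batch model with $K=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Going back from a fixed time, the execution times cut the past into intervals
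with i.i.d.\ exponential lengths. The numbers of tasks with priority in $[-m,0]$
that arrive in these intervals are i.i.d.\ geometric with mean $m$. So the inbox
process started empty in the infinite past and restricted to $(-1,0]$, which is
how $Y^1(\infty)$ is constructed in \cite{FS16}, is a copy of $-m\un X_0$.

(ii) The set of fitnesses in $[0,q]$ evolves as the batch chain on $[0,q]$, except
that in each step any given point other than the minimum is removed with
probability $1/(N-1)$. Start both chains empty and use the same new points. By
monotonicity the first set is contained in the second, so it also returns to the
empty set in finite mean time and converges to its equilibrium. The two sets agree
unless there has been an extra removal since the batch chain was last empty. The
probability that they disagree while this last visit lies at most $\ell$ steps back
is at most $2\ell^2/(N-1)$. By positive recurrence, the time since the last visit is
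tight. We let time, then $N$, and then $\ell$ tend to infinity.
\end{proof}

\end{document}
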